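\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\def\Z{{\mathbf{Z}}}
\def\V{{\mathbf{V}}}
\def\W{{\mathbf{W}}}
\def\M{{\mathbf{M}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\w{{\mathbf{w}}}
\def\p{{\mathbf{p}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\act}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of the Convergence Rates of the Alternating
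Conditional Gradient Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber, Kaplan and Sabach proposed a conditional gradient-type method for
minimizing a smooth, strongly convex function of the sum of two separately
regularized blocks. Its rate is $O(1/t)$ with a constant that involves the
diameter of one block only, $O(1/t^2)$ when that block lies in a strongly convex
set, and linear when its regularizer is strongly convex. We give a shorter proof
of all three theorems, for any norm, with inexact proximal steps, and with the
same or better constants. One inequality describes an iteration in all the
settings. Dividing it by the step-size, or by its square, gives the sublinear
rates in a few lines each, so both recursion lemmas of the original analysis are
no longer needed. The argument also closes a gap in the original proof of the
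$O(1/t^2)$ rate.
\end{abstract}

\section{Introduction}

This note concerns convex problems of the form
\begin{equation}\label{eq:model}
 \min_{\X,\Y\in\E}\; f(\X,\Y):=g(\X+\Y)+\mR_{\mX}(\X)+\mR_{\mY}(\Y).
\end{equation}
The loss $g$ is smooth and strongly convex, and each of $\mR_{\mX},\mR_{\mY}$ is
a convex penalty or the indicator function of a convex set. The standard example
is Robust Principal Component Analysis \cite{CLMW}, where
$g(\Z)=\frac12\norm{\Z-\M}_F^2$, the block $\X$ lies in a nuclear-norm ball, and
$\Y$ lies in an $\ell_1$ ball. Since $g$ sees only the sum of the blocks, $f$
need not be strongly convex.
\medskip

The conditional gradient method solves the constrained problem at a rate governed
by the larger of the two diameters \cite{Jaggi}. Garber, Kaplan and Sabach
\cite{GKS} showed that if one block takes a conditional gradient step and the
other a proximal step, then only the diameter of the first block matters. They
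also obtained faster rates when that block has curvature. Their proximal step need
only do as well as an optimal solution would. This idea is due to Allen-Zhu,
Hazan, Hu and Li \cite{AHHL}, and it was developed further under the name
\emph{weak proximal oracle} \cite{GK,GLS,Garber26}. Those later works treat other
algorithms, and we know of no second proof of the theorems of \cite{GKS}.
\medskip

The analysis in \cite{GKS} has three layers.\footnote{Statement numbers, and our
comments on \cite{GKS}, refer to its arXiv version.} Its Proposition~1 estimates
one iteration. Each theorem then turns this estimate into a scalar recursion by a
computation of its own. Finally, two lemmas in an appendix solve the two sublinear
recursions. We shorten the analysis as follows.
\begin{enumerate}
\item We keep the optimality margin of the conditional gradient subproblem as a
term in the one-step estimate. The first two layers then become one short
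computation that serves all three theorems (Proposition~\ref{prop:step}).
\item For the $O(1/t)$ rate we divide the error by $\beta D^2$ times the
step-size, where $\beta$ is the smoothness constant and $D$ the diameter. The
excess of this ratio over $1$ contracts while the step-size is constant, and its
excess over $2$ contracts afterwards. This replaces the first lemma.
\item For the $O(1/t^2)$ rate we divide the error by the squared step-size. Each
iteration either does not increase this ratio or leaves it below a constant. This
replaces the second lemma. It also covers iterations in which the error grows,
which the original proof omits (Remark~\ref{rem:gap}).
\end{enumerate}

The ingredients are elementary and have been used before. Those of
Proposition~\ref{prop:step} come from \cite{AHHL,GKS}, and \cite[Lemma~1]{GK} is a
one-block inequality of similar form. Composite linear models and time-dependent
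weights on the error are standard tools; see \cite{FG,Nesterov}. The use of
strongly convex sets goes back to Levitin and Polyak \cite{LP}. Garber and Hazan
\cite{GH} combined it with a lower bound on the gradient to get an $O(1/t^2)$ rate
for one block, and Pe\~na \cite{Pena} unified one-block rates through a growth
condition. Case distinctions like the one in item~3 appear in Wirth, Kerdreux and
Pokutta \cite[Lemma~3.5]{WKP}, who credit Bach \cite{Bach}, and in Hough
\cite{Hough}. Our contribution is the short route to the theorems of \cite{GKS}.
No result of these papers is assumed in the proofs below.

\section{Preliminaries}

The space $\E$ is real and finite-dimensional, with an arbitrary norm
$\norm{\cdot}$ and dual norm $\norm{\cdot}_*$. For $\mK\subseteq\E$, we write
$D_{\mK}$ for its diameter in this norm, and $\iota_{\mK}$ for the function equal
to $0$ on $\mK$ and $+\infty$ elsewhere.

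\subsection{Smoothness and strong convexity}

\begin{definition}[functions]\label{def:func}
A differentiable $g:\E\to\reals$ is $\alpha$-strongly convex and $\beta$-smooth if
\[
 \frac{\alpha}{2}\norm{\y-\x}^2\le g(\y)-g(\x)-\act{\y-\x,\nabla g(\x)}
 \le\frac{\beta}{2}\norm{\y-\x}^2\qquad(\x,\y\in\E).
\]
A possibly nonsmooth $\mR$ is $\delta$-strongly convex if, for
$\x,\y\in\dom\mR$ and $\lambda\in[0,1]$,
\[
 \mR((1-\lambda)\x+\lambda\y)\le(1-\lambda)\mR(\x)+\lambda\mR(\y)
 -\lambda(1-\lambda)\frac{\delta}{2}\norm{\y-\x}^2.
\]
\end{definition}

\begin{definition}[sets]\label{def:set}
A convex set $\mK$ is $\gamma$-strongly convex if, for $\x,\y\in\mK$ and
$\lambda\in[0,1]$, it contains the closed ball with center
$(1-\lambda)\x+\lambda\y$ and radius
$\lambda(1-\lambda)\frac{\gamma}{2}\norm{\y-\x}^2$.
\end{definition}

All these parameters are positive. We recall two standard consequences of the
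definitions, neither of which is needed for the $O(1/t)$ rate. First, with
$r=\norm{\y-\x}$,
\begin{equation}\label{eq:PL}
 g(\x)-g(\y)\le r\norm{\nabla g(\x)}_*-\frac{\alpha}{2}r^2
 \le\frac{1}{2\alpha}\norm{\nabla g(\x)}_*^2.
\end{equation}
Second, if $\w$ minimizes $\psi:=\mR+\act{\cdot,\p}$ and $\y\in\dom\mR$, then
\begin{equation}\label{eq:growth}
 \psi(\y)-\psi(\w)\ge\frac{\mu}{2}\norm{\y-\w}^2,
\end{equation}
with $\mu=\delta$ when $\mR$ is $\delta$-strongly convex, and with
$\mu=\gamma\norm{\p}_*$ when $\mR=\iota_{\mK}$ for a $\gamma$-strongly convex set
$\mK$. To see this, evaluate $\psi$ at $(1-\lambda)\w+\lambda\y$ in the first
case, and minimize it over the ball around that point in the second. Either way,
\[
 \psi(\w)\le(1-\lambda)\psi(\w)+\lambda\psi(\y)
 -\lambda(1-\lambda)\frac{\mu}{2}\norm{\y-\w}^2.
\]
Subtract $\psi(\w)$, divide by $\lambda$, and let $\lambda\downarrow0$.

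\section{Algorithm and Results}

We work in the setting of \cite{GKS}.

\begin{assumption}
The loss $g$ is $\alpha$-strongly convex and $\beta$-smooth, with
$0<\alpha\le\beta$. The functions $\mR_{\mX},\mR_{\mY}:\E\to(-\infty,+\infty]$ are
proper, closed and convex.
\end{assumption}

As in \cite{GKS}, it is understood that Problem~\eqref{eq:model} has an optimal
solution, whose value we call $f^*$, and that the minimizers $\W_t$ in
Algorithm~\ref{alg} exist.

\begin{algorithm}[H]
\caption{The alternating method of \cite{GKS}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose step-sizes $\eta_t\in[0,1]$ and points $\X_1\in\dom\mR_{\mX}$,
$\Y_1\in\dom\mR_{\mY}$.
\FOR{$t=1,2,\ldots$}
\STATE Put $\Z_t:=\X_t+\Y_t$ and $\nabla_t:=\nabla g(\Z_t)$.
\STATE Let $\W_t$ minimize $\psi_t(\W):=\mR_{\mY}(\W)+\act{\W,\nabla_t}$.
\STATE Let $\V_t$ satisfy $\phi_t(\V_t)\le\phi_t(\X^*)$ for some optimal pair
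$(\X^*,\Y^*)$, where
\[
 \phi_t(\V):=\mR_{\mX}(\V)+\act{\V,\nabla_t}
 +\frac{\eta_t\beta}{2}\norm{\V+\W_t-\Z_t}^2.
\]
\STATE Put $(\X_{t+1},\Y_{t+1}):=(1-\eta_t)(\X_t,\Y_t)+\eta_t(\V_t,\W_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An exact minimizer of $\phi_t$ is a valid choice in line~5, and the optimal pair
there may change with $t$. By convexity, all iterates lie in $\dom f$.

\subsection{Outline of the main results}

The following are Theorems 1--3 of \cite{GKS} in brief.
Section~\ref{sec:analysis} states and proves them with explicit step-sizes and
constants.

\begin{theorem}\label{thm:1}
If $\mR_{\mY}=\iota_{\mY}$, then suitable step-sizes give the rate
$O(\beta D_{\mY}^2/t)$.
\end{theorem}

\begin{theorem}\label{thm:2}
If $\mR_{\mX}=\iota_{\mX}$ and $\mR_{\mY}=\iota_{\mY}$ with $\mY$ strongly convex,
then suitable step-sizes give the rate $O(1/t^2)$. If also $\norm{\nabla g}_*$ is
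bounded away from zero on $\mX+\mY$, then a constant step-size gives a linear
rate.
\end{theorem}

\begin{theorem}\label{thm:3}
If $\mR_{\mY}$ is strongly convex, then a constant step-size gives a linear rate.
\end{theorem}

\subsection{The results in the context of Robust PCA}

When $\mX$ is a nuclear-norm ball and $\X^*$ has rank at most $r$, one rank-$r$
singular value decomposition implements line~5 in the Frobenius norm
\cite{AHHL,GKS}. This is why it matters that the proofs use only the inequality in
that line. As the two blocks can be exchanged, Theorem~\ref{thm:1} gives the rate
$O(\beta\min\{D_{\mX}^2,D_{\mY}^2\}/t)$. Theorem~\ref{thm:2} covers $\ell_p$
constraints on $\Y$ with $1<p\le2$, and Theorem~\ref{thm:3} covers the elastic net
penalty.

\section{Rate of Convergence Analysis}\label{sec:analysis}

With $(\X^*,\Y^*)$ the optimal pair in line~5 of iteration $t$, write
\[
 h_t:=f(\X_t,\Y_t)-f^*\ge0,\qquad
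 \Delta_t:=\psi_t(\Y^*)-\psi_t(\W_t)\ge0,\qquad \Z^*:=\X^*+\Y^*.
\]

\begin{proposition}\label{prop:step}
If $\eta_t\le\alpha/(2\beta)$, then
\begin{equation}\label{eq:step}
 h_{t+1}\le(1-\eta_t)h_t
 +\eta_t\left(\eta_t\beta\norm{\W_t-\Y^*}^2-\Delta_t\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell$ be the objective with $g$ replaced by its tangent at $\Z_t$:
\[
 \ell(\X,\Y):=g(\Z_t)+\act{\X+\Y-\Z_t,\nabla_t}+\mR_{\mX}(\X)+\mR_{\mY}(\Y).
\]
It is convex and equals $f$ at $(\X_t,\Y_t)$. At $(\X_{t+1},\Y_{t+1})$,
smoothness gives $f-\ell\le\frac{\beta}{2}\eta_t^2\norm{\V_t+\W_t-\Z_t}^2$. Hence
\[
 f(\X_{t+1},\Y_{t+1})\le(1-\eta_t)f(\X_t,\Y_t)
 +\eta_t\Big[\ell(\V_t,\W_t)+\frac{\eta_t\beta}{2}\norm{\V_t+\W_t-\Z_t}^2\Big].
\]
As a function of $\V_t$, the bracket is $\phi_t$ plus a constant, so replacing
$\V_t$ by $\X^*$ does not decrease it. Now use
$\ell(\X^*,\W_t)=\ell(\X^*,\Y^*)-\Delta_t$ and
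$\frac12\norm{\x+\y}^2\le\norm{\x}^2+\norm{\y}^2$ with $\x=\Z^*-\Z_t$,
$\y=\W_t-\Y^*$. The bracket is at most
\[
 \ell(\X^*,\Y^*)+\eta_t\beta\norm{\Z^*-\Z_t}^2
 +\eta_t\beta\norm{\W_t-\Y^*}^2-\Delta_t.
\]
Since $\eta_t\beta\le\alpha/2$, strong convexity bounds the sum of the first two
terms by $f^*$.
\end{proof}

Every step-size below is at most $\alpha/(2\beta)\le1/2$. We begin with the
detailed form of Theorem~\ref{thm:1}.

\begin{theorem}\label{thm:diam}
Let $\dom\mR_{\mY}$ have diameter at most $D\in(0,\infty)$, and let $C>0$ satisfy
$C\ge h_1$. Take
\[
 t_0:=\max\left\{0,\left\lceil\frac{2\beta}{\alpha}
 \ln\frac{2C}{\alpha D^2}\right\rceil\right\},\qquad
 \eta_t:=\frac{2}{\max\{t-t_0,0\}+4\beta/\alpha}.
\]
Then
\[
 h_t\le\frac{4\beta D^2}{t-t_0-1+4\beta/\alpha}\qquad(t\ge t_0+1).
\]
\end{theorem}

\begin{proof}
The formula for $\eta_t$ also defines $\eta_0=\alpha/(2\beta)$. For $t\ge0$ put
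$u_t:=h_{t+1}/(\beta D^2\eta_t)$. The claim is that $u_t\le2$ for $t\ge t_0$. By
\eqref{eq:step}, $h_{t+1}\le(1-\eta_t)h_t+\beta D^2\eta_t^2$. Dividing by
$\beta D^2\eta_t$ and using $\eta_t\le\eta_{t-1}$ gives
\[
 u_t\le\eta_{t-1}\left(1/\eta_t-1\right)u_{t-1}+\eta_{t-1}\qquad(t\ge1).
\]
The increment $1/\eta_t-1/\eta_{t-1}$ is $0$ for $t\le t_0$ and $1/2$ for $t>t_0$,
so this reads
\begin{align}
 u_t-1&\le(1-\eta_0)(u_{t-1}-1) &&(1\le t\le t_0),\label{eq:one}\\
 u_t-2&\le(1-\eta_{t-1}/2)(u_{t-1}-2) &&(t>t_0).\label{eq:two}
\end{align}
As $0\le u_0\le2C/(\alpha D^2)\le e^{\eta_0t_0}$, \eqref{eq:one} gives
$u_{t_0}\le1+e^{-\eta_0t_0}u_0\le2$. By \eqref{eq:two}, this bound persists.
\end{proof}

With $\mR_{\mY}=\iota_{\mY}$ and $D=D_{\mY}$, this is \cite[Theorem~4]{GKS}, with
identical step-sizes and constants.

\begin{remark}
The constant phase can be dropped, and then neither $C$ nor $D$ has to be known.
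If we set $t_0=0$ whatever the value of $h_1$, then \eqref{eq:two} still holds.
Since $1-\eta_{t-1}/2\le\eta_t/\eta_{t-1}$, it gives
$u_t\le2+u_0\eta_t/\eta_0$, that is,
\[
 h_{t+1}\le\frac{4\beta D^2}{t+4\beta/\alpha}
 +\left(\frac{4\beta/\alpha}{t+4\beta/\alpha}\right)^2h_1\qquad(t\ge0).
\]
\end{remark}

Next is the detailed form of Theorem~\ref{thm:2}.

\begin{theorem}\label{thm:set}
Let $\mR_{\mX}=\iota_{\mX}$ and $\mR_{\mY}=\iota_{\mY}$, where $\mY$ is
$\gamma$-strongly convex. With $\eta_t:=3/(t-1+6\beta/\alpha)$,
\[
 h_t\le\frac{9\max\left\{\frac{25\beta^2}{\alpha\gamma^2},\,
 \frac{4\beta^2}{\alpha^2}h_1\right\}}{(t-1+6\beta/\alpha)^2}\qquad(t\ge1).
\]
If $\norm{\nabla g}_*\ge G>0$ on $\mX+\mY$, then every constant step-size
$\eta\le\min\{\alpha,\gamma G\}/(2\beta)$ gives $h_t\le h_1e^{-\eta(t-1)}$ for
$t\ge1$.
\end{theorem}

\begin{proof}
By \eqref{eq:growth},
$\Delta_t\ge\frac{\gamma}{2}\norm{\nabla_t}_*\norm{\W_t-\Y^*}^2$. So
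\eqref{eq:step} gives
\begin{equation}\label{eq:large}
 h_{t+1}\le(1-\eta_t)h_t\qquad\text{whenever }\gamma\norm{\nabla_t}_*\ge2\beta\eta_t,
\end{equation}
which proves the second assertion.

For the first, \eqref{eq:PL} gives
$h_t=g(\Z_t)-g(\Z^*)\le\norm{\nabla_t}_*^2/(2\alpha)$. We may therefore assume
that $\nabla_s\ne0$ for some $s$. For $\Y\in\mY$, \eqref{eq:growth} gives
$\frac{\gamma}{2}\norm{\nabla_s}_*\norm{\Y-\W_s}^2
\le\norm{\nabla_s}_*\norm{\Y-\W_s}$. Thus $\mY$ lies within distance $2/\gamma$ of
$\W_s$, and $D_{\mY}\le4/\gamma$. Whenever the condition in \eqref{eq:large}
fails, \eqref{eq:step} and $\alpha\le\beta$ now yield
\begin{equation}\label{eq:small}
 h_{t+1}\le\frac{\norm{\nabla_t}_*^2}{2\alpha}+\frac{16\beta\eta_t^2}{\gamma^2}
 \le\frac{18\beta^2}{\alpha\gamma^2}\,\eta_t^2.
\end{equation}
The ratio $\eta_t^2/\eta_{t+1}^2=(1+\eta_t/3)^2$ is at most
$e^{\eta_t}\le1/(1-\eta_t)$, and also at most $(7/6)^2<25/18$. Dividing
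\eqref{eq:large} or \eqref{eq:small}, whichever applies, by $\eta_{t+1}^2$, we get
\[
 \frac{h_{t+1}}{\eta_{t+1}^2}\le
 \max\left\{\frac{h_t}{\eta_t^2},\,\frac{25\beta^2}{\alpha\gamma^2}\right\}.
\]
Iterate this and use $\eta_1=\alpha/(2\beta)$.
\end{proof}

\begin{remark}\label{rem:gap}
In \cite[Theorem~5]{GKS} the constant $25$ is $128$, and the constant step-size is
$\min\{\alpha/(2\beta),\gamma G/(8\beta)\}$, which our range includes. There are
two further differences. To illustrate them, take $\E=\reals$, $\mX=\{0\}$,
$\mY=[-1,1]$ and $\alpha=\beta=\gamma=1$.

First, the decreasing step-size is printed there with numerator $1$, although
Lemma~2 of \cite{GKS}, which the proof invokes, has numerator $3$. The numerator
$1$ must be a misprint: for $g(z)=(z+2)^2/2$ and $\Y_1=0$ it gives
$\Y_t=-1+5/(t+4)$, so $h_t\ge5/(t+4)$.

Second, that lemma needs $h_{t+1}\le(1-\eta_t)h_t$ at every iteration, whereas
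this is established only when $\eta_t$ is at most a fixed multiple of
$\sqrt{h_t}$. With the prescribed step-sizes it can fail: for $g(z)=z^2/2$,
$\Y_1=1/10$ and $\eta_1=1/2$ we get $\Y_2=-9/20$, so $h_2>h_1$.
Inequality~\eqref{eq:small} handles such iterations.
\end{remark}

Finally, here is the detailed form of Theorem~\ref{thm:3}, which is
\cite[Theorem~6]{GKS}.

\begin{theorem}\label{thm:reg}
Let $\mR_{\mY}$ be $\delta$-strongly convex. The constant step-size
$\eta:=\min\{\alpha,\delta\}/(2\beta)$ gives $h_t\le h_1e^{-\eta(t-1)}$ for
$t\ge1$.
\end{theorem}

\begin{proof}
By \eqref{eq:growth},
$\Delta_t\ge\frac{\delta}{2}\norm{\W_t-\Y^*}^2\ge\eta\beta\norm{\W_t-\Y^*}^2$. So
\eqref{eq:step} gives $h_{t+1}\le(1-\eta)h_t\le e^{-\eta}h_t$.
\end{proof}

\end{document}
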